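\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\RG}{R_{\mathrm{Gau}}}
\newcommand{\eG}{\eta_{\mathrm{Gau}}}

\begin{document}

\title{On the Secure Degrees-of-Freedom of Gaussian Codebooks in the MIMO Multiple-Access-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many Secure Degrees-of-Freedom (S-DoF) Gaussian codebooks can deliver on the $K$-user MIMO Multiple-Access-Channel (MAC) with an external eavesdropper, when the gains are real, constant and known to all. Each user has $M$ antennas, the receiver has $N$ and the eavesdropper has $N_e$. Arbitrary space-time covariances, finitely many superposed layers, Gaussian artificial noise and any decoder are allowed. If all channel matrices have rank $M$, the total S-DoF of such codes is at most $N-\frac1M$ for every $K$. When $M\le\min\{N,N_e\}$, this bound is approached for almost all gains as $K$ grows, however large $N_e$ is. For $M=N=N_e$, $K\ge2$ and almost all gains, the exact value is $N\big(1-1/\min\{N^2,K^2-K+1\}\big)$, except that it is $1$ when $K=N=2$. On these channels, Gaussian codebooks attain the S-DoF of the best unrestricted codes if and only if $N\ge\max\{K,3\}$. For $N$ parallel single-antenna channels and almost all gains, the same formula holds with $N$ in place of $N^2$.
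\end{abstract}

\section{Introduction}
The wiretap channel of Wyner \cite{wyner} and of Csisz\'ar and K\"orner \cite{ck} was extended to the Gaussian MAC by Tekin and Yener \cite{ty}. When every node has one antenna, the secrecy rate of Gaussian codebooks stays bounded as the power grows, while structured codes can give a positive S-DoF \cite{hy}.

Bagherikaram, Motahari and Khandani \cite{bmk} used both kinds of codes. With one antenna, they obtained an S-DoF of $\frac{K-1}{K}$ for almost all gains by real alignment \cite{real}. With several antennas, they kept Gaussian codebooks and aligned the users at the eavesdropper. If all nodes have $N$ antennas and $K\ge N$, their algorithm gives $N-1$, and they present it as reaching the largest S-DoF available to Gaussian codebooks. Their upper bound, however, is $N$. This leaves two questions. How far can Gaussian codebooks be improved? How many antennas make structured codes unnecessary?

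Later work concentrated on unrestricted codes. Xie and Ulukus \cite{xu} showed that the single-antenna optimum is $\frac{K(K-1)}{K(K-1)+1}$ for almost all gains. Mukherjee and Ulukus \cite{mu} solved the two-user case with $M=N$ and any $N_e$. Their value for $N_e=N$ is $\frac{2N}{3}$. On constant channels they use Gaussian signals when this value is an integer, and they state that Gaussian signals alone are not optimal otherwise. Linear schemes without knowledge of the eavesdropper's channel are treated in \cite{mu2}. For interference channels without secrecy, it is known that symbol extensions can help on constant channels \cite{cjw}, and that channel diversity limits linear alignment \cite{bt,lo}. We know of no earlier converse that separates Gaussian codebooks from general codes on the multiple-antenna secure MAC with known gains.

This paper proves the following for real, constant and known gains.
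\begin{itemize}
\item If all channel matrices have rank $M$, Gaussian codebooks cannot exceed $N-\frac1M$ S-DoF (Theorem \ref{th1}). The bound holds at every power up to an additive constant, uniformly over block lengths and covariances.
\item For $M\le\min\{N,N_e\}$ and almost all gains, the bound is tight as $K\to\infty$ (Theorem \ref{th2}). The limiting loss thus depends on the users' antennas and not on the eavesdropper's.
\item For $M=N=N_e$ and almost all gains, we find the exact S-DoF of Gaussian codebooks for every $K\ge2$ (Theorem \ref{th3}). For $K>N$ it is $N-\frac1N$, so the value $N-1$ of \cite{bmk} can be raised by exactly $1-\frac1N$.
\item On the same channels, Gaussian codebooks are S-DoF optimal among all codes exactly when $N\ge\max\{K,3\}$ (Theorem \ref{th4}). In particular, for two users and $N_e=N$, symbol extensions remove the need for the structured signals of \cite{mu} unless $N\le2$.
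\item On $N$ parallel single-antenna channels with almost all gains, Gaussian codebooks stop at $N-1$ as $K$ grows (Theorem \ref{th5}).
\end{itemize}
The main new tools are a log-determinant inequality (Lemma \ref{lm2}) and a space-time precoder whose images fill the receiver's signal space exactly (Lemma \ref{lm5}). The jamming pattern and the converse for unrestricted codes are adapted from \cite{xu}, and the monomial precoders of Theorem \ref{th2} follow an idea of Cadambe and Jafar \cite{cj}.

Section II defines the codes and gives a formula for their rate. Section III treats arbitrarily many users, and Section IV treats equal numbers of antennas. Section V concludes.

\section{Preliminaries}
In each channel use, the intended receiver and the eavesdropper observe
\begin{equation}
y=\sum_{k=1}^K H_kx_k+n_1,\qquad z=\sum_{k=1}^K G_kx_k+n_2 .
\end{equation}
The matrices $H_k\in\R^{N\times M}$ and $G_k\in\R^{N_e\times M}$ are fixed and known to all. The noises are standard Gaussian, independent of each other and over time. The users hold independent uniform messages, jointly denoted by $W$, and independent private randomness. Each has average power at most $P$. Logarithms are to base $2$, and ``almost all'' refers to Lebesgue measure.

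From now on $x_k$, $y$ and $z$ denote blocks of $n$ channel uses. A sum rate is achievable if the error probability and $\frac1nI(W;z)$ tend to zero. The supremum of such rates is the secrecy sum capacity $C(P)$.

We view $x_k$ both as an $M\times n$ matrix and as a vector in $\R^{Mn}$. Left multiplication of the matrix by $F$ acts on the vector as $\bar F=I_n\otimes F$.

\begin{defi}\label{df1}
A \emph{Gaussian code} has a finite set $\mathcal I$ of layers, which does not depend on $n$. Each layer belongs to one user.
\begin{enumerate}
\item Layer $i$ has a sub-message and a dummy index. All of these are independent and uniform on finite sets of arbitrary sizes.
\item For each pair of a sub-message and a dummy index, layer $i$ has an independent codeword drawn from $\mathcal N(0,V_i)$ on $\R^{Mn}$. The codebooks are public.
\item User $k$ sends the sum of its selected codewords and independent artificial noise drawn from $\mathcal N(0,J_k)$. The sum of $J_k$ and the user's $V_i$ has trace at most $nP$.
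\end{enumerate}
The covariances may be singular and may depend on $n$, $P$ and the gains. The decoder is arbitrary. We write $\RG(P)$ for the supremum of the sum rates at which the error probability and the leakage per channel use, averaged over the codebooks, tend to zero.
\end{defi}

The total S-DoF of Gaussian codebooks and of unrestricted codes are
\begin{equation}
\eG=\limsup_{P\to\infty}\frac{\RG(P)}{\frac12\log P},\qquad
\eta^*=\limsup_{P\to\infty}\frac{C(P)}{\frac12\log P}.
\end{equation}
All our lower bounds also hold for the $\liminf$. The usual selection of a good codebook gives $\RG(P)\le C(P')$ for $P<P'$, so $\eG\le\eta^*\le N$.

For a family $Q=(Q_1,\dots,Q_K)$ of covariances on $\R^{Mn}$, put
\begin{equation}
\Sigma_H(Q)=\sum_k\bar H_kQ_k\bar H_k^T,\qquad f_H(Q)=\tfrac12\log\left|I+\Sigma_H(Q)\right|,
\end{equation}
and define $\Sigma_G$ and $f_G$ in the same way. For two families with $0\preceq J_k\preceq Q_k$, let
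\begin{equation}
\Phi(Q,J)=\big[f_H(Q)-f_H(J)\big]-\big[f_G(Q)-f_G(J)\big].
\end{equation}

\begin{lem}\label{lm1}
(a) Let $(v_k,x_k)$, $1\le k\le K$, be independent pairs with $x_k\in\R^{Mn}$ and $E\|x_k\|^2\le nP$. Suppose that the pairs are all jointly Gaussian or all finitely supported, and let $v=(v_1,\dots,v_K)$. Then random codebooks drawn from the laws of the $v_k$ achieve the sum rate $\frac1n[I(v;y)-I(v;z)]$.

(b) We have $\RG(P)=\sup\frac1n\Phi(Q,J)$, where the supremum is over all $n$ and all $0\preceq J_k\preceq Q_k$ with $\mathrm{Tr}\,Q_k\le nP$.
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Part (a) is the sum rate stated in \cite[Corollary 1]{bmk}; see also \cite{xwc}. Part (b) shows that no choice of codebook sizes, layers or decoder beats the log-determinant formula. The Gaussian sum rate used in \cite{bmk} is the case $n=1$, $J=0$.

\begin{coro}\label{cor1}
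For any subspaces $\cB_k\subseteq\cA_k\subseteq\R^{M\times n}$,
\begin{equation}\label{eq:sub}
n\,\eG\ \ge\ \dim\sum_kH_k\cA_k-\dim\sum_kH_k\cB_k-\dim\sum_kG_k\cA_k+\dim\sum_kG_k\cB_k .
\end{equation}
\end{coro}
\begin{IEEEproof}
Let $Q_k$ and $J_k$ be $P/M$ times the orthogonal projections onto $\cA_k$ and $\cB_k$. Then $\Sigma_H(Q)$ is $P$ times a fixed positive semidefinite matrix with range $\sum_kH_k\cA_k$. Hence $f_H(Q)=\frac12\dim(\sum_kH_k\cA_k)\log P+O(1)$. The other three terms are treated in the same way.
\end{IEEEproof}

\section{Secure DoF of Gaussian Codebooks with Arbitrarily Many Users}
We first prove a bound whose slope does not depend on $K$ or $N_e$. We then show that this slope cannot be lowered.

\subsection{Upper Bound}
\begin{thm}\label{th1}
Suppose that every $H_k$ and every $G_k$ has rank $M$. There is a constant $c$, depending only on the channel matrices, such that for all $P$,
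\begin{equation}
\RG(P)\le\Big(N-\frac1M\Big)\frac12\log(1+P)+c .
\end{equation}
In particular, $\eG\le N-\frac1M$.
\end{thm}

The reason is easiest to see for the subspace schemes of Corollary \ref{cor1}. A beam is an $M\times n$ matrix, and its rows span at most $M$ dimensions of the time space $\R^n$. A channel of rank $M$ preserves this row space. Hence every $M$ time dimensions in use cost at least one signal dimension. The cost is paid at the receiver if artificial noise occupies them, and it is paid as leakage otherwise. The next lemma extends this count to arbitrary covariances.

\begin{lem}\label{lm2}
Let $\mathcal P\subseteq\R^{N\times N}$ and $\mathcal P_e\subseteq\R^{N\times N_e}$ be linear spaces with $I\in\mathcal P$, and let $D\ge1$. Suppose that, for every $k$, the spaces $\mathcal PH_k$ and $\mathcal P_eG_k$ coincide and have dimension at most $D$. Then there is a constant $c$ such that for all $P$,
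\begin{equation}
\RG(P)\le N\Big(1-\frac1D\Big)\frac12\log(1+P)+c .
\end{equation}
\end{lem}
\begin{IEEEproof}
Below, $c\ge1$ may change from line to line. It never depends on $n$, $P$ or the covariances.

\emph{1) A virtual receiver:} Let $\mathcal E_k=\mathcal PH_k=\mathcal P_eG_k$, and fix a basis $\{E_{k,a}\}_a$ of it. Define
\begin{equation}
\Sigma_E(Q)=\sum_k\sum_a\bar E_{k,a}Q_k\bar E_{k,a}^T,\qquad f_E(Q)=\tfrac12\log|I+\Sigma_E(Q)| .
\end{equation}
If $F=\sum_a\theta_aE_{k,a}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\bar FQ_k\bar F^T\preceq\|\theta\|^2\sum_a\bar E_{k,a}Q_k\bar E_{k,a}^T .
\end{equation}
Since $H_k\in\mathcal E_k$, we get $\Sigma_H(Q)\preceq c\,\Sigma_E(Q)$. The matrix $\Sigma_E(Q)$ has size $Nn$ and trace at most $cnP$. Using concavity of the logarithm for the second inequality, we obtain
\begin{equation}\label{eq:top}
f_H(Q)\le f_E(Q)+cn,\qquad f_E(Q)\le\frac{Nn}{2}\log(1+P)+cn .
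\end{equation}

\emph{2) Comparison of increments:} We claim that whenever $0\preceq J_k\preceq Q_k$ for all $k$,
\begin{equation}\label{eq:inc}
f_E(Q)-f_E(J)\le D\big[f_G(Q)-f_G(J)\big]+cn .
\end{equation}
Each $Q_k-J_k$ is a sum of at most $Mn$ matrices of the form $xx^T$. We can therefore pass from $J$ to $Q$ in at most $KMn$ steps, each of which adds one such matrix to one user. It suffices to prove (\ref{eq:inc}) for a single step, with $c$ in place of $cn$.

Suppose that the step adds $xx^T$ to $J_k$. Put
\[
u=\bar G_kx,\qquad \tau=u^T(I+\Sigma_G(J))^{-1}u .
\]
Then $f_G$ increases by $\frac12\log(1+\tau)$, and $uu^T\preceq\tau(I+\Sigma_G(J))$.

Fix, once and for all, matrices $F_{k,a}\in\mathcal P_e$ with $E_{k,a}=F_{k,a}G_k$. Let $w_a=\bar E_{k,a}x=\bar F_{k,a}u$. For every user $j$ we have $F_{k,a}G_j\in\mathcal E_j$, so (\ref{eq:cs}) yields
\begin{equation}
w_aw_a^T\preceq\tau\,\bar F_{k,a}\big(I+\Sigma_G(J)\big)\bar F_{k,a}^T\preceq c\tau\big(I+\Sigma_E(J)\big).
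\end{equation}
Hence the Gram matrix $\Gamma_{ab}=w_a^T(I+\Sigma_E(J))^{-1}w_b$ has diagonal entries at most $c\tau$. Its size is at most $D$. By Hadamard's inequality, the increase of $f_E$ is
\[
\tfrac12\log|I+\Gamma|\le\tfrac D2\log(1+c\tau)\le\tfrac D2\log(1+\tau)+\tfrac D2\log c .
\]
This proves (\ref{eq:inc}). The same argument applies to $H_k$ and $\mathcal P$. Passing from $0$ to $J$, it gives
\begin{equation}\label{eq:inc2}
f_E(J)\le Df_H(J)+cn .
\end{equation}

\emph{3) Combining the bounds:} By (\ref{eq:top}), (\ref{eq:inc}) and (\ref{eq:inc2}),
\[
\Phi(Q,J)\le f_E(Q)-\frac1Df_E(J)-\frac1D\big[f_E(Q)-f_E(J)\big]+cn=\Big(1-\frac1D\Big)f_E(Q)+cn .
\]
The second inequality of (\ref{eq:top}) and Lemma \ref{lm1}(b) finish the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th1}]
Take $\mathcal P=\R^{N\times N}$ and $\mathcal P_e=\R^{N\times N_e}$. The matrices $H_k$ and $G_k$ have left inverses, so $\mathcal PH_k=\mathcal P_eG_k=\R^{N\times M}$. Apply Lemma \ref{lm2} with $D=NM$.
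\end{IEEEproof}

\subsection{Achievability}
\begin{thm}\label{th2}
(a) Let $M\le\min\{N,N_e\}$ and $d=M(\min\{N,N_e\}-M)$. If $s\ge0$ is an integer and $K\ge M\max\{N,N_e\}\binom{d+s}{d}$, then for almost all gains
\begin{equation}
N-\frac1M-\frac{d}{M(s+1)}\ \le\ \eG\ \le\ N-\frac1M .
\end{equation}
(b) If $M>\min\{N,N_e\}$ and $K\ge\max\{N,N_e\}$, then $\eG=N$ for almost all gains.
\end{thm}
\begin{IEEEproof}
The upper bound in (a) is Theorem \ref{th1}. For the lower bound, let $p_s=\binom{d+s}{d}$ and $n=Mp_s$. For a matrix $T$ with $d$ entries, let $m(T)$ be the row vector of the $p_s$ monomials of degree at most $s$ in these entries.

\emph{1) The case $M\le N_e\le N$:} Split $G_k$ into its first $M$ rows $G_k'$ and its remaining rows $G_k''$. For almost all gains $G_k'$ is invertible. Put $T_k=G_k''G_k'^{-1}$ and $\widetilde H_k=H_kG_k'^{-1}$. User $k$ uses the single beam
\[
X_k=m(T_k)\otimes G_k'^{-1}\in\R^{M\times n},
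\]
so that $\cA_k=\mathrm{span}(X_k)$ and $\cB_k=0$. The two receivers see
\begin{equation}
G_kX_k=m(T_k)\otimes\begin{bmatrix}I_M\\T_k\end{bmatrix},\qquad H_kX_k=m(T_k)\otimes\widetilde H_k .
\end{equation}

The first expression is one fixed matrix polynomial of degree at most $s+1$, evaluated at $T_k$. All its values lie in the span of its coefficients. Hence $\dim\sum_kG_k\cA_k\le p_{s+1}$.

The $Nn$ entries of the second expression are distinct monomials in $(T_k,\widetilde H_k)$, so they are linearly independent functions. The determinant of their values at $Nn$ points is therefore a nonzero polynomial in those points. We have $K\ge Nn$, and for fixed $G_k'$ the map $(G_k'',H_k)\mapsto(T_k,\widetilde H_k)$ is a linear bijection. Thus $\dim\sum_kH_k\cA_k=Nn$ for almost all gains. Corollary \ref{cor1} gives
\begin{equation}\label{eq:ver}
\eG\ge\frac{Nn-p_{s+1}}{n}=N-\frac1M\cdot\frac{d+s+1}{s+1}.
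\end{equation}

\emph{2) The case $M\le N<N_e$:} Construct $X_k$ with the roles of $H_k$ and $G_k$ exchanged, and use it for artificial noise. That is, take $\cB_k=\mathrm{span}(X_k)$ and $\cA_k=\R^{M\times n}$. Since $K\ge N_en$, the argument above shows that $\sum_kG_k\cB_k$ is the whole space of the eavesdropper, and that $\dim\sum_kH_k\cB_k\le p_{s+1}$. Since $K\ge N$, we also have $\dim\sum_kH_k\cA_k=Nn$ for almost all gains. This gives (\ref{eq:ver}) again.

\emph{3) Part (b):} Take $n=1$. If $M>N_e$, let $\cA_k$ be a line in the kernel of $G_k$ and let $\cB_k=0$. For almost all gains the lines $H_k\cA_k$ span $\R^N$. If $M>N$, let $\cB_k$ be a line in the kernel of $H_k$ and let $\cA_k=\R^M$. For almost all gains $H_1$ is onto and the lines $G_k\cB_k$ span $\R^{N_e}$. In both cases the right side of (\ref{eq:sub}) equals $N$.
\end{IEEEproof}

\begin{rem}
Theorem \ref{th2} determines the limit of $\eG$ as $K\to\infty$ for every $(M,N,N_e)$ and almost all gains. If $M=\min\{N,N_e\}$, then $d=0$, and $M\max\{N,N_e\}$ users already attain $N-\frac1M$.
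\end{rem}

\section{Secure DoF with Equal Numbers of Antennas}
In this section $M=N=N_e$, $K\ge2$, and all channel matrices are invertible. We write
\[
\Lambda_k=H_kG_k^{-1},\qquad r=K^2-K+1,
\]
and let $\mathcal L$ be the linear span of the $r$ matrices $I$ and $\Lambda_i\Lambda_j^{-1}$, $i\ne j$.

\subsection{Gaussian Codebooks}
\begin{thm}\label{th3}
Let $M=N=N_e$ and $K\ge2$. For almost all gains,
\begin{equation}\label{eq:D}
\eG=N\Big(1-\frac1D\Big),\qquad
D=\begin{cases}2,&K=N=2,\\ \min\{N^2,\,K^2-K+1\},&\text{otherwise.}\end{cases}
\end{equation}
\end{thm}

The minimum in (\ref{eq:D}) equals $N^2$ if $K>N$, and it equals $r$ if $K\le N$. The proof uses three lemmas. The first is the converse of \cite{xu}, written for matrices.

\begin{lem}\label{lm3}
For all invertible $H_k$ and $G_k$, there is a constant $c$ such that $C(P)\le N(1-\frac1r)\frac12\log(1+P)+c$ for all $P$.
\end{lem}
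\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{lem}\label{lm4}
Let $D$ be as in (\ref{eq:D}). There are invertible $\Lambda_1,\dots,\Lambda_K$ with $\dim\mathcal L\ge D$.
\end{lem}
\begin{IEEEproof}
The cases $N=1$ and $K=N=2$ are immediate. In the other cases, take $\Lambda_K=I$ and $\Lambda_i=I+\epsilon A_i$ for $i<K$. Then $\mathcal L$ contains $I$, each $A_i$, and for all $i,j<K$ the matrix
\[
-\epsilon^{-2}(\Lambda_i-I)(\Lambda_j^{-1}-I)=A_iA_j\Lambda_j^{-1},
\]
which tends to $A_iA_j$ as $\epsilon\to0$. Linear independence survives small perturbations. It therefore suffices to find $A_i$ such that $I$, the $A_i$ and the $A_iA_j$ span $D$ dimensions.

Let $e_{ij}$, $0\le i,j\le N-1$, be the matrix units. For $1\le i,j\le\min\{K,N\}-1$, put
\[
A_i=e_{0i}+e_{i0},\qquad\text{so that}\qquad A_iA_j=e_{ij}+\delta_{ij}e_{00}.
\]

\emph{Case 1: $K\le N$ and $N\ge3$.} There are $1+(K-1)+(K-1)^2=r$ matrices. The $A_i$ and the $A_iA_j$ with $i\ne j$ have disjoint supports off the diagonal. It remains to consider a relation $\alpha I+\sum_i\beta_i(e_{00}+e_{ii})=0$. It forces $\beta_i=-\alpha$. If $K<N$, the last diagonal entry gives $\alpha=0$. If $K=N$, the entry $(0,0)$ gives $(2-N)\alpha=0$. So the $r$ matrices are independent.

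\emph{Case 2: $K>N\ge2$.} Add $A_N=e_{00}$, and set any further $A_i$ to zero. For $1\le i<N$ we have $A_NA_i=e_{0i}$ and $A_iA_N=e_{i0}$. Hence the span contains all $N^2$ matrix units.
\end{IEEEproof}

Linear independence of $D$ matrices does not in general provide a subspace whose $D$ images fill a signal space without overlap. The next lemma shows that it does for the matrices at hand, because their construction commutes with conjugation. The limiting step in the proof is an elementary instance of the ``going down'' principle for fixed points of abelian groups \cite{ry}.

\begin{lem}\label{lm5}
Suppose that $\dim\mathcal L\ge D$ for some invertible $\Lambda_1,\dots,\Lambda_K$, and let $n=ND$. There is a subspace $\cB\subseteq\R^{N\times n}$ of dimension $N^2$ such that, for almost all $\Lambda_1,\dots,\Lambda_K$,
\begin{equation}\label{eq:fill}
\sum_{i,j}\Lambda_i\Lambda_j^{-1}\cB=\R^{N\times n}.
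\end{equation}
\end{lem}
\begin{IEEEproof}
Among the matrices $I$ and $\Lambda_i\,\mathrm{adj}(\Lambda_j)$, choose $F_1,\dots,F_D$ that are linearly independent at some point. They are polynomial in $\Lambda=(\Lambda_1,\dots,\Lambda_K)$. For $N\times n$ matrices $B=(B_1,\dots,B_{N^2})$, let $\Delta(\Lambda,B)$ be the determinant of the $DN^2=Nn$ vectors $F_aB_l$.

It suffices to show that the polynomial $\Delta$ is not identically zero. We can then fix a real $B$ with $\Delta(\cdot,B)\not\equiv0$ and take $\cB=\mathrm{span}(B_l)$. To show this, we may evaluate $\Delta$ at complex points.

\emph{1) A basis:} For $\gamma=(a,b)\in\Z_N^2$, let $\Omega_\gamma$ be the shift-and-modulate matrix that sends the $j$th unit vector to $\exp(2\pi\sqrt{-1}\,bj/N)$ times the $(j+a)$th, with indices modulo $N$. These matrices form a basis of $\C^{N\times N}$. The product $\Omega_\gamma\Omega_\delta$ is a nonzero multiple of $\Omega_{\gamma+\delta}$. Also,
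\[
\Omega_\delta\Omega_\gamma\Omega_\delta^{-1}=\chi_\gamma(\delta)\,\Omega_\gamma ,
\]
where the $\chi_\gamma$ are the $N^2$ distinct characters of $\Z_N^2$. Consequently, any subspace that is invariant under all these conjugations is spanned by some of the $\Omega_\gamma$.

\emph{2) A limit of channels:} Write $\Lambda_k=\sum_\gamma t_{k,\gamma}\Omega_\gamma$, and expand the exterior product in monomials of $t$:
\[
F_1\wedge\dots\wedge F_D=\sum_\mu t^\mu\omega_\mu ,\qquad\omega_\mu\ne0 .
\]
The sum is finite and not empty. Conjugating every $\Lambda_k$ by $\Omega_\delta$ conjugates every $F_a$ by $\Omega_\delta$. It also multiplies each $t_{k,\gamma}$ by $\chi_\gamma(\delta)$, and hence each $t^\mu$ by a scalar. Comparing coefficients shows that each $\omega_\mu$ is an eigenvector of all these conjugations.

Substitute $t_{k,\gamma}=\sigma^{w_{k,\gamma}}$, with positive integers $w_{k,\gamma}$ chosen so that the monomials in the sum have distinct degrees in $\sigma$. As $\sigma\to\infty$, one term $\omega_\mu$ dominates. The Grassmannian is closed in its Pl\"ucker embedding, so $\mathrm{span}(F_1,\dots,F_D)$ converges to a $D$-dimensional subspace $\mathcal L_0$ with Pl\"ucker vector $\omega_\mu$. This subspace is invariant under the conjugations. Therefore
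\[
\mathcal L_0=\mathrm{span}\{\Omega_\gamma:\gamma\in\Gamma_0\}\quad\text{for some }\Gamma_0\subseteq\Z_N^2\text{ with }|\Gamma_0|=D .
\]

\emph{3) The precoder:} Choose distinct numbers $\theta_\delta$, $\delta\in\Z_N^2$, and put
\[
\nu_\delta=(1,\theta_\delta,\dots,\theta_\delta^{D-1}),\qquad B_\delta=\nu_\delta\otimes\Omega_\delta\in\C^{N\times n}.
\]
Fix $\rho\in\Z_N^2$. For $\gamma\in\Gamma_0$, the product $\Omega_\gamma B_{\rho-\gamma}$ is a nonzero multiple of $\nu_{\rho-\gamma}\otimes\Omega_\rho$. The $D$ Vandermonde vectors $\nu_{\rho-\gamma}$ span $\C^D$, so these products span $\C^D\otimes\Omega_\rho$. As $\rho$ is arbitrary, $\sum_\delta\mathcal L_0B_\delta=\C^{N\times n}$.

This property persists for subspaces near $\mathcal L_0$. It therefore holds for $\mathrm{span}(F_1,\dots,F_D)$ when $\sigma$ is large. At such a point $\Delta\ne0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th3}]
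\emph{1) Encoding:} Let $\cB$ be any subspace that satisfies (\ref{eq:fill}). Following the jamming pattern of \cite{xu}, put
\[
\mathcal Z=\sum_j\Lambda_j^{-1}\cB,\qquad\cB_k=H_k^{-1}\cB,\qquad\cA_k=G_k^{-1}\mathcal Z .
\]
Since $G_k\cB_k=\Lambda_k^{-1}\cB\subseteq\mathcal Z$, we have $\cB_k\subseteq\cA_k$.

\emph{2) S-DoF calculation:} At the eavesdropper, $\sum_kG_k\cA_k=\sum_kG_k\cB_k=\mathcal Z$. At the intended receiver, $\sum_kH_k\cB_k=\cB$, while $\sum_kH_k\cA_k=\R^{N\times n}$ by (\ref{eq:fill}). Corollary \ref{cor1} gives
\begin{equation}\label{eq:ach}
\eG\ge N-\frac{\dim\cB}{n}.
\end{equation}
By Lemmas \ref{lm4} and \ref{lm5}, we may take $\dim\cB=N^2$ and $n=ND$ for almost all gains. Thus $\eG\ge N(1-\frac1D)$.

\emph{3) Converse:} For $K>N$, use Theorem \ref{th1}. For $K\le N$ and $N\ge3$, use Lemma \ref{lm3}.

For $K=N=2$, let $\mathcal P=\mathrm{span}\{I,\Lambda_1\Lambda_2^{-1}\}$ and $\mathcal P_e=\mathcal P\Lambda_1$. By the Cayley--Hamilton theorem, $\mathcal P$ is closed under multiplication. Multiplication by the invertible element $\Lambda_1\Lambda_k^{-1}$ therefore maps $\mathcal P$ onto itself. Hence
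\[
\mathcal P_eG_k=\mathcal P\Lambda_1\Lambda_k^{-1}H_k=\mathcal PH_k,\qquad k=1,2,
\]
and Lemma \ref{lm2} applies with $D=2$.
\end{IEEEproof}

\begin{rem}
For $K>N$ the optimal scheme is simple. For almost all gains $\mathcal L=\R^{N\times N}$, so $n=N$ and $\cB=\mathrm{span}(I)$ satisfy (\ref{eq:fill}). Each user jams with a single Gaussian scalar times $H_k^{-1}$, spread over $N$ channel uses. This occupies one of the $N^2$ dimensions of the receiver and protects all the others.
\end{rem}

\subsection{Comparison with Structured Codes}
To decide when Gaussian codebooks are optimal, we need $\eta^*$. It is given in \cite{xu} for $N=1$ and in \cite{mu} for $K=2$. For general $N$ and $K$ we use the scheme of \cite{xu} with integer vectors. The required minimum distance follows from a theorem of Aka, Breuillard, Rosenzweig and de Saxc\'e \cite{abrs}.

\begin{lem}\label{lm6}
For almost all gains and every $\epsilon>0$, there is $c>0$ such that every nonzero $q=(q_0,(q_{ij})_{i\ne j})\in(\Z^N)^r$ satisfies
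\begin{equation}
\Big\|q_0+\sum_{i\ne j}\Lambda_i\Lambda_j^{-1}q_{ij}\Big\|\ge c\,\|q\|^{-(r-1)-\epsilon}.
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{thm}\label{th4}
Let $M=N=N_e$ and $K\ge2$. For almost all gains, $\eG=\eta^*$ if $N\ge\max\{K,3\}$, and $\eG<\eta^*$ otherwise.
\end{thm}
\begin{IEEEproof}
In (\ref{eq:D}), $D\le r$, with equality exactly when $N\ge\max\{K,3\}$. By Theorem \ref{th3} and Lemma \ref{lm3}, it suffices to show that $\eta^*\ge N(1-\frac1r)$.

\emph{1) Encoding:} Let $L=\lfloor P^{1/(2r+4\epsilon)}\rfloor$. Let $u_k$ and $v_{kj}$, $j\ne k$, be independent and uniform on $\{-L,\dots,L\}^N$. The $v_{kj}$ carry the message of user $k$, who sends
\[
x_k=\alpha\Big(H_k^{-1}u_k+\sum_{j\ne k}G_k^{-1}\Lambda_j^{-1}v_{kj}\Big).
\]
The power constraint holds when $\alpha$ is a small constant times $\sqrt P/L$. The outputs are
\[
y=\alpha\Big(\sum_ku_k+\sum_{k\ne j}\Lambda_k\Lambda_j^{-1}v_{kj}\Big)+n_1,\qquad
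z=\alpha\sum_j\Lambda_j^{-1}\Big(u_j+\sum_{k:\,k\ne j}v_{kj}\Big)+n_2 .
\]

\emph{2) Decoding:} By Lemma \ref{lm6}, noiseless outputs with different $v$ are separated by at least a constant times $\sqrt P\,L^{-r-\epsilon}\ge L^\epsilon$. The error probability of the nearest-point estimate of $v$ therefore vanishes as $P\to\infty$. Fano's inequality gives $I(v;y)\ge(1-o(1))(r-1)N\log(2L+1)$.

\emph{3) Equivocation:} By data processing,
\[
I(v;z)\le\sum_j\Big[H\Big(u_j+\sum_{k:\,k\ne j}v_{kj}\Big)-H(u_j)\Big]\le KN\log K .
\]
Lemma \ref{lm1}(a) now gives $\eta^*\ge N(r-1)/(r+2\epsilon)$ for every $\epsilon>0$.
\end{IEEEproof}

Table \ref{tb1} lists the values for small systems.

\begin{table}[t]
\caption{$\eG$ for $M=N=N_e$ and almost all gains, with $\eta^*$ in brackets where it is larger}
\label{tb1}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $N=1$ & $N=2$ & $N=3$ & $N=4$\\ \hline
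$K=2$ & $0\ \ [2/3]$ & $1\ \ [4/3]$ & $2$ & $8/3$\\ \hline
$K=3$ & $0\ \ [6/7]$ & $3/2\ \ [12/7]$ & $18/7$ & $24/7$\\ \hline
$K=4$ & $0\ \ [12/13]$ & $3/2\ \ [24/13]$ & $8/3\ \ [36/13]$ & $48/13$\\ \hline
\end{tabular}
\end{table}

\subsection{Parallel Channels}
In \cite{bmk}, multiple antennas and frequency selectivity are described as equivalent sources of signaling directions. For Gaussian codebooks they lead to different limits. We model $N$ parallel single-antenna channels by diagonal $H_k$ and $G_k$.

\begin{thm}\label{th5}
Let $K\ge2$, and let all $H_k$ and $G_k$ be diagonal $N\times N$ matrices. For almost all diagonal entries,
\begin{equation}
\eG=N\Big(1-\frac{1}{\min\{N,\,K^2-K+1\}}\Big).
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $D=\min\{N,r\}$. For the upper bound, combine Lemma \ref{lm3} with Lemma \ref{lm2}, taking $\mathcal P=\mathcal P_e$ to be the diagonal matrices.

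For the lower bound, choose $D$ of the $r$ matrices $I$ and $\Lambda_i\Lambda_j^{-1}$. Their diagonals are the values, at $N$ freely chosen points, of $D$ of the linearly independent functions $1$ and $\lambda_i/\lambda_j$. For almost all gains, these diagonals are therefore independent when restricted to any $D$ positions.

Take $n=D$, and partition the cells of an $N\times D$ array into the $N$ groups
\[
\{(l+t\bmod N,\ t):0\le t<D\},\qquad l\in\Z_N .
\]
Let $\cB$ be spanned by the indicator matrices of the groups. Each group has its cells in $D$ different rows. The $D$ images of its indicator thus span all matrices supported on the group. Hence (\ref{eq:fill}) holds, and (\ref{eq:ach}) gives $\eG\ge N-N/D$.
\end{IEEEproof}

\section{Conclusion}
On a constant real secure MAC whose channel matrices have rank $M$, Gaussian codebooks lose at least $\frac1M$ of the $N$ degrees-of-freedom of the receiver. For almost all such channels, this is the exact loss in the limit of many users. When all nodes have $N$ antennas, we found the exact loss for every $K\ge2$ and almost all gains. Gaussian codebooks then fall short of the optimal S-DoF precisely when $N<\max\{K,3\}$. For unequal numbers of antennas, we have not determined the exact value at every finite $K$, or whether the rate of convergence in Theorem \ref{th2} is optimal.

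\appendix
\subsection{Proof of Lemma \ref{lm1}}
\emph{1) Output entropy of a random code:} Suppose that layer $i$ selects uniformly among $2^{a_i}$ independent codewords. Let $v_i$ be the selected codeword, let $\mathcal C$ denote the codebooks, and let $o$ be either output. Write $a(\cS)=\sum_{i\in\cS}a_i$. We claim that
\begin{equation}\label{eq:ent}
h(o|\mathcal C)=\min_{\cS\subseteq\mathcal I}\big[a(\cS)+h(o|v_{\cS})\big]+O(\sqrt n).
\end{equation}
The argument is the standard one for channel resolvability; compare \cite{hk}.

Revealing the indices of the layers in $\cS$ gives $h(o|\mathcal C)\le a(\cS)+h(o|v_{\cS})$.

For the other direction, note that $p(o|\mathcal C)$ is the average, over all index tuples, of the density of $o$ given the corresponding codewords. Condition on the selected indices, the selected codewords and $o$. At most $2^{a(\mathcal I\setminus\cS)}$ tuples agree with the selected tuple exactly on $\cS$. For each of them, the density has conditional mean $p(o|v_{\cS})$. Jensen's inequality gives
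\[
h(o|\mathcal C)\ge-E\log\sum_{\cS}2^{-a(\cS)}p(o|v_{\cS})\ge E\min_{\cS}\big[a(\cS)-\log p(o|v_{\cS})\big]-|\mathcal I| .
\]
For a Gaussian code, $-\log p(o|v_{\cS})$ is a constant plus $\frac12\log e$ times a chi-square variable with $Nn$ or $N_en$ degrees of freedom. Its variance is $O(n)$, whatever the covariances. The variance is also $O(n)$ for independent repetitions of a fixed block as in part (a). Exchanging the expectation and the minimum therefore costs $O(\sqrt n)$. This proves (\ref{eq:ent}).

\emph{2) Converse for part (b):} Let the dummy index of layer $i$ take $2^{b_i}$ values, so that $b_i\le a_i$. Given $W$, formula (\ref{eq:ent}) applies with $b$ in place of $a$. Let $\cS_1$ attain the minimum for $h(z|\mathcal C)$, and let $\cS_2$ attain it for $h(y|W,\mathcal C)$. Put $\cU=\cS_1\cap\cS_2$ and $\cT=\cS_2\setminus\cS_1$. Bound $h(y|\mathcal C)$ from above using $\cU$, and bound $h(z|W,\mathcal C)$ from above using $\cS_1\cup\cS_2$. This gives
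\begin{align*}
I(W;y|\mathcal C)-I(W;z|\mathcal C)
&\le b(\cS_1\setminus\cS_2)-a(\cS_1\setminus\cS_2)+I(v_{\cT};y|v_{\cU})-I(v_{\cT};z|v_{\cS_1})+O(\sqrt n)\\
&\le I(v_{\cT};y|v_{\cU})-I(v_{\cT};z|v_{\cU})+O(\sqrt n).
\end{align*}
The second step uses $b\le a$ and the independence of the layers.

The last difference equals $\Phi(Q',J')$, where $Q_k'$ is $J_k$ plus the covariances of the user's layers outside $\cU$, and $J_k'$ is $J_k$ plus those of its layers outside $\cS_2$. This pair is admissible in part (b). By Fano's inequality and the secrecy constraint, the left side is at least $(1-o(1))H(W)-o(n)$. The converse follows.

\emph{3) Achievability:} In the setting of part (a), choose a set $\cT$ of users that maximizes $I(v_{\cT};y)-I(v_{\cT};z)$. The other users draw their inputs afresh, as artificial noise. For $\cS\subseteq\cT$, comparing $\cT$ with $\cT\setminus\cS$ gives
\[
\beta(\cS):=I(v_{\cS};z)\le I(v_{\cS};z|v_{\cT\setminus\cS})\le I(v_{\cS};y|v_{\cT\setminus\cS})=:\alpha(\cS).
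\]
By independence, $\alpha$ is submodular and $\beta$ is supermodular. Both vanish on the empty set. Frank's separation theorem \cite{frank} states that an additive function lies between any such pair with $\beta\le\alpha$.

Raise the coordinates of this function as far as the bounds $\alpha$ allow, and call the result $a$. Lower its coordinates as far as the bounds $\beta$ allow, and call the result $b$. In each case every user lies in a tight set, and tight sets are closed under unions. Hence
\[
0\le b_k\le a_k,\qquad a(\cS)\le\alpha(\cS),\qquad b(\cS)\ge\beta(\cS),
\]
with equality in the last two for $\cS=\cT$.

Now repeat the block many times. Give user $k\in\cT$ a codebook of rate $(a_k-\epsilon)^+$ per block, of which $(b_k-\epsilon)^+$ is the dummy rate. The user generates $x_k$ from its codeword by the conditional law of $x_k$ given $v_k$. The MAC coding theorem gives reliability. By (\ref{eq:ent}), the leakage per block is at most
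\[
\max_{\cS\subseteq\cT}\big[\beta(\cS)-b(\cS)\big]+K\epsilon+o(1)=K\epsilon+o(1).
\]
The sum rate per block is at least $\alpha(\cT)-\beta(\cT)-K\epsilon\ge I(v;y)-I(v;z)-K\epsilon$. Letting $\epsilon\to0$ slowly proves part (a).

Finally, let $v_k\sim\mathcal N(0,Q_k-J_k)$, and let $x_k$ be $v_k$ plus independent $\mathcal N(0,J_k)$ noise. The code above is then a Gaussian code with block-diagonal covariances, and $I(v;y)-I(v;z)=\Phi(Q,J)$. This completes part (b).

\subsection{Proof of Lemma \ref{lm3}}
We follow the ``secrecy penalty'' and ``role of a helper'' arguments of \cite{xu}. Consider any code with rates $R_k$ and sum rate $R$, and let $x=(x_1,\dots,x_K)$. Let $\tilde x_k$ be $x_k$ plus independent standard Gaussian noise, and put $\iota_k=I(x_k;\tilde x_k)$. The constants in $O(n)$ below depend only on the gains.

The outputs $(y,z)$ differ from a linear function of $\tilde x$ by Gaussian noise of bounded variance. Hence $I(x;y,z|\tilde x)=O(n)$, and
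\[
I(x;y,z)\le\sum_k\iota_k+O(n).
\]
Let $x_{-j}$ denote the inputs of the users other than $j$. Given $x_{-j}$, either output determines $\tilde x_j$ up to Gaussian noise of bounded variance, because $H_j$ and $G_j$ are invertible. Hence
\[
I(x_j;y|x_{-j})\ge\iota_j-O(n),\qquad I(x;z)\ge I(x_j;z|x_{-j})\ge\iota_j-O(n).
\]
Reliability and secrecy now give
\begin{equation}\label{eq:pen}
nR\le I(x;y,z)-I(x;z)+o(n)\le\sum_k\iota_k-\max_j\iota_j+O(n)\le\frac{K-1}{K}\sum_k\iota_k+O(n).
\end{equation}
Reliability also gives $n(R-R_j)\le I(x_{-j};y)+o(n)$. Adding $I(x_j;y|x_{-j})$ to both sides, we obtain
\[
n(R-R_j)+\iota_j\le I(x;y)+O(n)\le\frac{Nn}{2}\log(1+P)+O(n).
\]
Sum over $j$ and use (\ref{eq:pen}) to get
\[
\Big(K-1+\frac{K}{K-1}\Big)R\le\frac{KN}{2}\log(1+P)+O(1).
\]
The factor on the left is $r/(K-1)$, and $K(K-1)=r-1$. The lemma follows.

\subsection{Proof of Lemma \ref{lm6}}
We use the following result \cite[Corollary 1.6]{abrs}. Let $\mathcal M$ be a connected analytic submanifold of $\R^{N\times Nr}$. Suppose that every subspace $\cW\subseteq\R^{Nr}$ satisfies
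\begin{equation}\label{eq:pencil}
\dim\cW\le r\,\phi(\cW),\qquad\text{where }\phi(\cW)=\max_{X\in\mathcal M}\dim X\cW .
\end{equation}
Then, for almost every $X\in\mathcal M$ and every $\epsilon>0$, the inequality $\|Xq\|>\|q\|^{-(r-1)-\epsilon}$ holds for all but finitely many $q\in\Z^{Nr}$.

For such an $X$, no nonzero integer vector has $Xq=0$, since all its multiples would be exceptions. The finitely many exceptions can therefore be absorbed in a constant $c>0$.

Let $X(\Lambda)=[\,I,\ (\Lambda_i\Lambda_j^{-1})_{i\ne j}\,]$. These matrices form an analytic graph over the invertible blocks $\Lambda_k\Lambda_K^{-1}$, $k<K$, and null sets of this graph correspond to null sets of gains. Let $\mathcal M$ be any of its connected components. The maximal rank on $\cW$ is attained outside a proper algebraic set of $\Lambda$. Hence $\phi$ is the same for all components, and it is submodular.

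We verify (\ref{eq:pencil}) by the symmetry method of \cite{abrs}. The function $\psi(\cW)=\dim\cW-r\phi(\cW)$ is supermodular. The sum of two maximizers is thus a maximizer, so there is a unique largest maximizer $\cW^*$. For every invertible $N\times N$ matrix $F$,
\[
X(\Lambda)(I_r\otimes F)=F\,X(F^{-1}\Lambda F).
\]
Therefore $\psi$, and hence $\cW^*$, is invariant under all $I_r\otimes F$. It follows that $\cW^*=\cW_0\otimes\R^N$ for some subspace $\cW_0\subseteq\R^r$.

If $\cW_0=0$, then $\psi(\cW^*)=0$. Otherwise, take a nonzero $w\in\cW_0$, and choose nonzero scalars $\lambda_k$ with $w_0+\sum_{i\ne j}w_{ij}\lambda_i/\lambda_j\ne0$. At $\Lambda_k=\lambda_kI$, the matrix $X(\Lambda)$ maps $w\otimes\R^N$ onto $\R^N$. So $\phi(\cW^*)=N$ and $\psi(\cW^*)\le0$. In both cases the maximum of $\psi$ is at most zero, which is (\ref{eq:pencil}).

\begin{thebibliography}{99}
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
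\bibitem{ck} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{ty} E. Tekin and A. Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{hy} X. He and A. Yener, ``Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels,'' arXiv:0907.5388.
\bibitem{bmk} G. Bagherikaram, A. S. Motahari and A. K. Khandani, ``On the secure degrees-of-freedom of the multiple-access-channel,'' arXiv:1003.0729.
\bibitem{real} A. S. Motahari, S. Oveis Gharan and A. K. Khandani, ``Real interference alignment with real numbers,'' arXiv:0908.1208.
\bibitem{xu} J. Xie and S. Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014; arXiv:1209.5370.
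\bibitem{mu} P. Mukherjee and S. Ulukus, ``Secure degrees of freedom of the multiple access wiretap channel with multiple antennas,'' arXiv:1604.03541.
\bibitem{mu2} P. Mukherjee and S. Ulukus, ``Secrecy in MIMO networks with no eavesdropper CSIT,'' arXiv:1610.03475.
\bibitem{cjw} V. R. Cadambe, S. A. Jafar and C. Wang, ``Interference alignment with asymmetric complex signaling---Settling the H{\o}st-Madsen--Nosratinia conjecture,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{bt} G. Bresler and D. Tse, ``3 user interference channel: Degrees of freedom as a function of channel diversity,'' in \emph{Proc. Allerton Conf.}, 2009.
\bibitem{lo} C. T. Li and A. \"Ozg\"ur, ``Channel diversity needed for vector space interference alignment,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{cj} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
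\bibitem{xwc} H. Xu, K.-K. Wong and G. Caire, ``A new achievable region of the $K$-user MAC wiretap channel with confidential and open messages under strong secrecy,'' arXiv:2407.02442.
\bibitem{ry} Z. Reichstein and B. Youssin, ``Essential dimensions of algebraic groups and a resolution theorem for $G$-varieties,'' with an appendix by J. Koll\'ar and E. Szab\'o, \emph{Canad. J. Math.}, vol. 52, 2000.
\bibitem{abrs} M. Aka, E. Breuillard, L. Rosenzweig and N. de Saxc\'e, ``Diophantine approximation on matrices and Lie groups,'' \emph{Geom. Funct. Anal.}, vol. 28, 2018; arXiv:1603.03800.
\bibitem{hk} J. Hou and G. Kramer, ``Informational divergence approximations to product distributions,'' in \emph{Proc. Canadian Workshop Inf. Theory}, 2013.
\bibitem{frank} A. Frank, ``An algorithm for submodular functions on graphs,'' \emph{Ann. Discrete Math.}, vol. 16, 1982.
\end{thebibliography}

\end{document}
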